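# Forgetting Thresholds in LoRA via a One-Layer Moment Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) can displace the representations that a Transformer learned in pre-training. In a particle model of self-attention, Koubbi, Hernandez and Boussard located the adapter size at which this begins, and expressed the resulting drift through the spectral gaps of the value matrix. Their proof passes through a homogenized stochastic differential equation. We give a short proof that works directly on the layers, using Taylor's formula and scalar recursions. A single estimate covers both the subcritical and the critical scaling. It makes their informally stated theorem precise, and we show that the qualifications we add are necessary. We also shorten the proof of their second transition, which concerns depth.

## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a network by adding low-rank matrices to frozen weights. Koubbi, Hernandez and Boussard (2026), henceforth KHB, measure the resulting forgetting by the distance between the adapted tokens and the cluster formed by the frozen model.

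**Token modeling.** Tokens are points on a sphere. Each layer moves them by an attention step of size $1/L$ and normalizes them. The frozen model draws nearby tokens to the top eigenvector $u_1$ of the value matrix.

**Adapter modeling.** Each layer receives an independent low-rank perturbation with scale $\eta_L$ and noise magnitude $\kappa$. The main result of KHB, their Theorem 4.2, says that the perturbations average out when $\eta_L\ll\sqrt L$. When $\eta_L=\sqrt L$ and $\kappa$ is small, it gives
$$
\sum_{i=1}^n\mathbb E\|x_i^\ell-u_1\|^2\simeq n\sum_{a=2}^d\frac{\kappa}{2(\lambda_1-\lambda_a)+d\kappa}+O(1/L).
$$

**Contributions.**

- **A direct proof of the norm transition.** We expand one layer, bound a fourth moment, and solve one scalar recursion (Theorem 4.1). The whole proof is in Appendices A and B.1. It uses no continuum limit and no stochastic calculus.
- **A sharper statement.** We obtain the drift at finite times as well as its plateau. The discretization error is $O(L^{-2})$, with no factor that grows exponentially in time. Proposition 4.2 identifies where a literal reading of the original statement fails.
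- **A shorter proof of the depth transition.** An entropy inequality gives Theorem 4.6 of KHB with a slightly better bound (Theorem 4.5).

### Related Work

**Random attention dynamics.** The only earlier proof that we know is that of KHB. It first replaces the layers by a diffusion, using the homogenization theorem of Koubbi, Geshkovski and Rigollet (2026). It then applies Itô's formula to all pairwise inner products, proves synchronization, and compares the covariance of the barycenter with a matrix Lyapunov equation. Finally, it controls an exit time by the Doob and Burkholder–Davis–Gundy inequalities. Our argument needs none of these tools. For other stochastic limits of attention, see Agazzi et al. (2026).

**Stability of consensus.** The linearization that we use, and its splitting into barycentric and relative motion, appear in KHB. Altafini (2026) computes the Jacobian spectrum of the noiseless discrete dynamics. Kuehn and Yoon (2026) study the symmetric continuous flow. We derive the expansion that we need from scratch.

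**Stochastic approximation.** Our technique comes from this field. Bounding even moments by a drift inequality, and using them to control a second-moment expansion, is standard for constant step sizes (Dieuleveut, Durmus and Bach, 2020). Exit bounds from stopped Lyapunov functions are classical (Kushner, 1967). Two observations keep the argument short here. Isotropy makes the mean effect of the noise purely radial. Measuring distance to a shrinking ball removes the initial offset from the exit probability.

## 2. Setup: Self-Attention with Random Adapters

**Notation.** Let $d\ge2$ and $n\ge1$. Vectors in $\mathbb R^d$ and $(\mathbb R^d)^n$ carry the Euclidean norm, and matrices carry the operator norm. We write $\mathsf N(x)=x/\|x\|$, $\mathsf P_x=I-xx^\top$ and $\bar z=\frac1n\sum_i z_i$.

**Assumption 2.1.** The matrix $V$ is symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $u_1,\dots,u_d$.

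Set $u=u_1$, $g=\lambda_1-\lambda_2$ and $X_*=(u,\dots,u)$.

**Assumption 2.2.** The matrices $(\Delta V^\ell)_{\ell\ge0}$ are independent copies of $\eta_L\sum_{a=1}^r s_af_a(f_a')^\top$. Here $\eta_L,s_a>0$, and the vectors $f_a,f_a'$ are independent with law $\mathcal N(0,I/d)$.

**Layer dynamics.** Fix an inverse temperature $\beta$. For $X\in(\mathbb S^{d-1})^n$, let
$$
m_i(X)=\sum_jp_{ij}x_j,\qquad p_{ij}=\frac{e^{\beta\langle Vx_i,x_j\rangle}}{\sum_{j'}e^{\beta\langle Vx_i,x_{j'}\rangle}}.
$$
From a deterministic $X^0$, the tokens evolve by
$$
x_i^{\ell+1}=\mathsf N\Big(x_i^\ell+\tfrac1L(V+\Delta V^\ell)\,m_i(X^\ell)\Big),\qquad \ell\ge0.\tag{1}
$$
The argument of $\mathsf N$ is almost surely nonzero. We use the parameters
$$
h=\frac1L,\qquad t=h\ell,\qquad \delta=\|X^0-X_*\|,\qquad \kappa=\frac1{d^2}\sum_as_a^2,\qquad \sigma=\frac{\kappa\eta_L^2}{L}.
$$

**Constants.** The symbols $C$ and $O(\cdot)$ denote bounds that depend only on $n,d,V,\beta$ and on the exponent $p$ or $k$ under discussion. In particular, they are uniform in the configuration, the layer, the depth and the rank. In an expression such as $O(\rho^2)u$, the first factor is a scalar.

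## 3. Stability Under Random Layers

### 3.1 One-Layer Estimates

Fix any $X\in(\mathbb S^{d-1})^n$, and put $e=X-X_*$ and $\rho=\|e\|\le2\sqrt n$. Write the output of one layer as
$$
X^+=T+\zeta,\qquad T_i=\mathsf N(x_i+hVm_i).
$$
Thus $T$ is the output of the frozen layer, and $\zeta$ is the effect of the adapter.

Let $H=(u^\perp)^n$. Define a symmetric operator on $(\mathbb R^d)^n$, preserving $H$, by
$$
(\Lambda z)_i=\lambda_1z_i-\mathsf P_uV\bar z.
$$
For $2\le a\le d$, the unit vector $w^a=n^{-1/2}(u_a,\dots,u_a)\in H$ is an eigenvector with eigenvalue $\lambda_1-\lambda_a$. On the orthogonal complement of these vectors, $\Lambda=\lambda_1I$. Hence the spectrum of $\Lambda$ lies in $[g,\lambda_1]$.

**Lemma 3.1 (Frozen layer).** *There are $h_0,\delta_0\in(0,1]$, depending only on $n,d,V,\beta$ and with $h_0\lambda_1\le1/3$, such that for $h\le h_0$ and every $X$,*
$$
T_i-u=\big((I-h\Lambda)e\big)_i+O(h\rho^2)\,u+O(h\rho^3+h^2\rho).\tag{2}
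$$
*If also $\rho\le2\delta_0$, then $\|T-X_*\|\le(1-ch)\rho$, where $c=3g/4$.*

**Lemma 3.2 (Adapter).** *For $h\le h_0$, every $X$, every $p\ge2$ and every unit vector $w\in H$,*
$$
\mathbb E\|\zeta\|^p=O\big((h\sigma)^{p/2}\big),\qquad \mathbb E\zeta_i=O(h\sigma)\,T_i,\tag{3}
$$
$$
\mathbb E\langle w,\zeta\rangle^2=h\sigma\Big(\big\|\textstyle\sum_iw_i\big\|^2+O(\rho^2+h+\sigma)\Big).\tag{4}
$$

### 3.2 Long-Time Confinement

The next bound controls all the nonlinear errors.

**Proposition 3.3.** *If $h\le h_0$ and $\delta\le\delta_0$, then for all integers $k\ge2$ and $\ell\ge0$,*
$$
\mathbb E\|X^\ell-X_*\|^4\le C\big(\sigma^2+\delta^4e^{-3gt}+t\sigma^k\big).
$$

## 4. Phase Transitions in Norm and Depth

### 4.1 Transition in the Adapter Norm

Define
$$
\theta_a=2(\lambda_1-\lambda_a)+d\sigma,\qquad q(t)=n\sum_{a=2}^d\frac{\sigma}{\theta_a}\big(1-e^{-\theta_at}\big).
$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta\le\delta_0$. For all integers $k\ge2$, $L\ge1$ and $\ell\ge0$,*
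$$
\Big|\sum_{i=1}^n\mathbb E\|x_i^\ell-u\|^2-q(t)\Big|\le C\big(\sigma^2+L^{-2}+\delta^2e^{-\theta_2t}+t\sigma^k\big).\tag{5}
$$
*The same bound holds with $1-\langle x_i^\ell,u\rangle^2$ in place of $\|x_i^\ell-u\|^2$.*

To read off the two regimes, fix any integer $J\ge1$, and suppose that $\sigma\le1$ and $t\le\sigma^{-J}$. This range includes every $\ell\le L$. Taking $k=J+2$ gives the following.

- **If $\eta_L\ll\sqrt L$,** then
$$
\mathbb E\|x_i^\ell-u\|^2\le C\Big(\frac{\kappa\eta_L^2}{L}+\frac1{L^2}+\delta^2e^{-2gt}\Big).
$$
Apart from the decaying initial offset, the drift tends to zero. It is $O(1/L)$ for bounded $\eta_L$.
- **If $\eta_L=\sqrt L$** and $t\ge g^{-1}\log(1/\kappa)$, then
$$
\sum_{i=1}^n\mathbb E\|x_i^\ell-u\|^2=n\sum_{a=2}^d\frac{\kappa}{2(\lambda_1-\lambda_a)+d\kappa}+O(\kappa^2+L^{-2}).
$$

These are the two assertions of Theorem 4.2 of KHB, which is labelled informal there. A term for the initial offset is needed already at $\ell=0$. We have made three further things explicit: the factor $\eta_L^2$, an upper limit on $t$, and the error $O(\kappa^2)$ behind the sign $\simeq$. The statement is false if any one of them is omitted.

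**Proposition 4.2.** *Let $\delta=0$.*

1. *If $\kappa$ is fixed and $1\le\eta_L\ll\sqrt L$, then $\mathbb E\|x_i^L-u\|^2$ has exact order $\eta_L^2/L$.*
2. *If $L$ and the adapter law are fixed, then $\mathbb E\|x_i^\ell-u\|^2\to2$ as $\ell\to\infty$.*
3. *Let $n=1$, $d=2$, $\eta_L=\sqrt L$ and $\kappa\le1$. There is $c'>0$, depending only on $g$, such that for every $t\ge2$,*
$$
\liminf_{L\to\infty}\mathbb E\big[1-\langle x_1^{\lfloor tL\rfloor},u\rangle^2\big]\ge q(t)+c'\kappa^2.
$$
*The same lower bound holds for $\mathbb E\|x_1^{\lfloor tL\rfloor}-u\|^2$.*

**The formal version in KHB.** Their Appendix D.2 takes $\sigma=\kappa$ and compares $\sum_i\mathbb E[1-\langle x_i^\ell,u\rangle^2]$ with $q(\infty)$. (The sum defining $q(\infty)$ starts at $1$ in their statement and, correctly, at $2$ in their proof.) Their stated error is at least a constant times $L^{-1}+(\kappa+\delta)e^{-\theta_2t/2}$.

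Whenever $e^{-\theta_2t/2}\ge\kappa$, we have $t\kappa\le1/g$. Theorem 4.1 with $k=3$ then gives the smaller error
$$
C\big(L^{-2}+(\kappa+\delta^2)e^{-\theta_2t/2}\big).
$$
For small $\kappa$ this covers all $\ell\le L$, and indeed any fixed time horizon. At arbitrarily late times, their bound needs an additional term of order $\kappa^2$, by Proposition 4.2(3).

### 4.2 Transition in Depth

This subsection is independent of the preceding ones. For arbitrary matrices $Q,K,V$, consider the rescaled dynamics of Geshkovski et al. (2023):
$$
\dot z_i=\sum_jP_{ij}V(z_j-z_i),\qquad P_{ij}=\frac{e^{\omega_{ij}}}{\sum_{j'}e^{\omega_{ij'}}},\qquad \omega_{ij}=\langle Qe^{tV}z_i,Ke^{tV}z_j\rangle.\tag{6}
$$
Let $\tilde z$ solve (6) with $\widetilde V$ in place of $V$ and the same initial data.

**Assumption 4.3.** Each $z_i(t)$ converges to a point of a finite set $\mathcal C$. The points that occur as limits are called occupied.

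For $\varepsilon>0$, let $T_\varepsilon$ be the first time after which every $z_i$ stays within $\varepsilon$ of $\mathcal C$. Put
$$
T^*=\inf\{t\ge T_\varepsilon:\ \max_i\operatorname{dist}(\tilde z_i(t),\mathcal C)>2\varepsilon\}.
$$

**Assumption 4.4.** The matrix $\widetilde V$ has a real eigenbasis $(\varphi_p)$, with dual basis $(\varphi_p^*)$ and eigenvalues $\nu_1>|\nu_2|\ge\dots\ge|\nu_d|$. With $\psi=\varphi_1^*$ and $c_{pq}=\langle Q\varphi_p,K\varphi_q\rangle$, the following hold.

1. We have $c_{11}>0$.
2. A unique occupied point $c_+$ maximizes $\psi$. Its margin over the other occupied points is $D_+>0$.
3. Another occupied point $c_-$ has $m_*:=\psi(c_-)>0$. We put $D_-=\psi(c_+)-m_*\ge D_+$.
4. There are indices $i_\pm$ with $\|\tilde z_{i_\pm}(T_\varepsilon)-c_\pm\|\le2\varepsilon$.
5. All coordinates satisfy $|\varphi_p^*(\tilde z_j(t))|\le M$ on $[T_\varepsilon,T^*)$.
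6. We have $2\|\psi\|\varepsilon\le\min\{m_*/2,D_+/4\}$, and each of $c_\pm$ is more than $4\varepsilon$ away from the rest of $\mathcal C$.

Items 1–5 are the hypotheses of KHB. Item 6 is used in their proof, although it is not listed in their statement. Some such restriction is needed. If $\widetilde V$ has nonnegative spectrum, then (6) keeps each eigen-coordinate between its initial extremes, so $T^*=\infty$ for large $\varepsilon$.

Set $a_*=c_{11}m_*D_+/4$ and $C_{\rm sub}=M^2\sum_{(p,q)\ne(1,1)}|c_{pq}|$, and let
$$
T_{\rm dom}=\max\Big\{\frac1{\nu_1-|\nu_2|}\log\frac{4C_{\rm sub}}{a_*},\ \frac1{2\nu_1}\log\frac{2\log n}{a_*}\Big\}.
$$

**Theorem 4.5.** *Let Assumption 4.3 hold, and fix $\varepsilon>0$.*

1. *If $\|\widetilde V-V\|$ is small enough, every $\tilde z_i$ stays within $2\varepsilon$ of $\mathcal C$ on $[T_\varepsilon,10T_\varepsilon]$.*
2. *Under Assumption 4.4,*
$$
T^*\le\max\{T_\varepsilon,T_{\rm dom}\}+\frac{16\|\psi\|\varepsilon}{\nu_1D_-}.
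$$

KHB have $\log(n/p_*)$, with a constant $p_*<1/2$, where we have $\log n$. Their bound therefore follows from this one.

## 5. Discussion

The threshold $\eta_L\asymp\sqrt L$ is the scale at which the effective variance $\sigma$ stops tending to zero. To leading order, a common adapter excites only the $d-1$ modes in which all tokens move together. Each of them contributes one term to $q$, so synchronization needs no separate argument.

We kept $d\sigma$ in the denominators to match KHB. It changes $q$ by $O(\sigma^2)$, which is also the order of the nonlinear correction in Proposition 4.2(3). The formula should therefore be read as a first-order expansion in the noise.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Since $\langle e_i,u\rangle=-\|e_i\|^2/2$, we have $\langle Vx_i,x_j\rangle=\lambda_1+O(\rho^2)$. Therefore
$$
p_{ij}=\tfrac1n+O(\rho^2),\qquad m_i=u+\sum_jp_{ij}e_j=u+\bar e+O(\rho^3),\qquad \alpha_i:=\langle x_i,Vm_i\rangle=\lambda_1+O(\rho^2).
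$$
The vector $F_i=Vm_i-\alpha_ix_i$ is orthogonal to $x_i$, and
$$
F_i=V\bar e-\lambda_1e_i+O(\rho^2)u+O(\rho^3)=-(\Lambda e)_i+O(\rho^2)u+O(\rho^3).
$$
In particular, $F_i=O(\rho)$. For a unit vector $x$ and $f\perp x$, we have $\mathsf N(x+f)=x+f+O(\|f\|^2)$. So for $h\le\min\{1,1/(3\lambda_1)\}$,
$$
T_i=\mathsf N\Big(x_i+\frac{hF_i}{1+h\alpha_i}\Big)=x_i+hF_i+O(h^2\rho).
$$
This is (2). As $\|I-h\Lambda\|\le1-gh$, it gives
$$
\|T-X_*\|\le\big(1-gh+Ch(\rho+h)\big)\rho.
$$
Choose $h_0$ and $\delta_0$ so that $C(2\delta_0+h_0)\le g/4$. ∎

### A.2 Proof of Lemma 3.2

Let $W=h\Delta V$. Independence of the Gaussian factors gives, for all vectors $v,v',m,m'$,
$$
\mathbb E\big[\langle v,Wm\rangle\langle v',Wm'\rangle\big]=h\sigma\langle v,v'\rangle\langle m,m'\rangle.\tag{7}
$$
Given the $f_a'$, the vector $Wm$ is a centered isotropic Gaussian with coordinate variance $h^2\eta_L^2d^{-1}\sum_as_a^2\langle f_a',m\rangle^2$. For unit $m$, this variance has $L^{p/2}$ norm $O(h\sigma)$, by the triangle inequality. Letting $m$ run over a basis yields $\mathbb E\|W\|^p=O((h\sigma)^{p/2})$.

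**Size.** Put $v_i=x_i+hVm_i$, so that $\zeta_i=\mathsf N(v_i+Wm_i)-\mathsf N(v_i)$. Since $\|m_i\|\le1$ and $\|v_i\|\ge2/3$,
$$
\|\zeta_i\|\le\frac{2\|Wm_i\|}{\|v_i\|}\le3\|W\|.
$$
This proves the first part of (3).

**Mean.** By isotropy, the law of $x_i^+$ is invariant under the orthogonal maps that fix $T_i$. Hence $\mathbb E\zeta_i$ is parallel to $T_i$. Both $T_i$ and $T_i+\zeta_i$ are unit vectors, so $\langle\zeta_i,T_i\rangle=-\|\zeta_i\|^2/2$. Thus
$$
\mathbb E\zeta_i=-\tfrac12\mathbb E\|\zeta_i\|^2\,T_i=O(h\sigma)T_i.
$$

**Second moment.** The derivative of $\mathsf N$ at $v_i$ is $\mathsf P_{x_i}+O(h)$, so
$$
\zeta_i=\mathsf P_{x_i}Wm_i+O(h\|W\|+\|W\|^2).
$$
This is Taylor's formula when $\|W\|\le1/3$, and it follows from $\|\zeta_i\|\le3\|W\|$ otherwise. Pair with $w$, square, and use (7):
$$
\mathbb E\langle w,\zeta\rangle^2=h\sigma\sum_{i,j}\langle\mathsf P_{x_i}w_i,\mathsf P_{x_j}w_j\rangle\langle m_i,m_j\rangle+O\big(h^2\sigma+(h\sigma)^{3/2}\big).
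$$
Every $\langle w_i,x_j\rangle=\langle w_i,e_j\rangle$ is $O(\rho)$, so the first inner product in the sum is $\langle w_i,w_j\rangle+O(\rho^2)$. The second is an average of numbers $\langle x_{i'},x_{j'}\rangle=1-\|x_{i'}-x_{j'}\|^2/2$, so it is $1+O(\rho^2)$. Since $\sqrt{h\sigma}\le h+\sigma$, we obtain (4). ∎

### A.3 Proof of Proposition 3.3

Let $B_\ell\subset(\mathbb R^d)^n$ be the closed ball with center $X_*$ and radius $\delta(1-ch)^\ell$. Put $D_\ell=\operatorname{dist}(X^\ell,B_\ell)$, so that $D_0=0$.

Condition on the first $\ell$ layers, and suppose that $D_\ell\le\delta_0$. Then $\|X^\ell-X_*\|\le2\delta_0$. By Lemma 3.1, the frozen output $T$ differs from a point of $B_{\ell+1}$ by a vector $z$ with $\|z\|\le(1-ch)D_\ell\le1$. Taylor's formula gives
$$
D_{\ell+1}^{2k}\le\|z+\zeta\|^{2k}\le\|z\|^{2k}+2k\|z\|^{2k-2}\langle z,\zeta\rangle+C\big(\|z\|^{2k-2}\|\zeta\|^2+\|\zeta\|^{2k}\big).
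$$
By (3) and then Young's inequality, the conditional expectation satisfies
$$
\mathbb E_\ell D_{\ell+1}^{2k}\le(1-ch)D_\ell^{2k}+Ch\big(\sigma D_\ell^{2k-2}+\sigma^k\big)\le\big(1-\tfrac{ch}2\big)D_\ell^{2k}+Ch\sigma^k.
$$

Let $A_\ell=\{D_j\le\delta_0\text{ for all }j\le\ell\}$ and $M_\ell=\mathbb E[D_\ell^{2k}\mathbf 1_{A_\ell}]$. Integrating the last inequality over $A_\ell$ gives
$$
M_{\ell+1}+\delta_0^{2k}\,\mathbb P(A_\ell\setminus A_{\ell+1})\le\big(1-\tfrac{ch}2\big)M_\ell+Ch\sigma^k,\qquad M_0=0.
$$
Dropping the probability and iterating gives $M_\ell\le C\sigma^k$. Summing over the layers instead gives $\mathbb P(A_\ell^c)\le Ct\sigma^k$. Since $D_\ell\le2\sqrt n$, Jensen's inequality yields
$$
\mathbb ED_\ell^4\le M_\ell^{2/k}+16n^2\,\mathbb P(A_\ell^c)\le C(\sigma^2+t\sigma^k).
$$
The claim follows because $\|X^\ell-X_*\|\le D_\ell+\delta e^{-ct}$ and $4c=3g$. ∎

## Appendix B. Proofs for Section 4

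### B.1 Proof of Theorem 4.1

All the quantities being compared lie in $[0,4n]$. By enlarging $C$, we may therefore assume that $h\le h_0$ and $d\sigma\le g/2$.

**One mode.** Let $w\in H$ be a unit eigenvector of $\Lambda$ with eigenvalue $\mu$. Put
$$
y=\langle w,X\rangle=\langle w,e\rangle,\qquad b=\big\|\textstyle\sum_iw_i\big\|^2,\qquad \theta=2\mu+d\sigma.
$$
Then $|y|\le\rho$, $\theta\ge\theta_2$ and $h\theta\le1$. Since each $w_i$ is orthogonal to $u$, (2) and (3) give
$$
\langle w,T\rangle=(1-h\mu)y+O(h\rho^3+h^2\rho),\qquad \langle w,\mathbb E\zeta\rangle=O(h\sigma\rho).
$$
Expanding $\langle w,T+\zeta\rangle^2$ and applying (4), we find
$$
\mathbb E\langle w,X^+\rangle^2=(1-2h\mu)y^2+h\sigma b+h\,O\big((\rho^2+\sigma+h)^2\big).
$$
Replacing $2\mu$ by $\theta$ costs at most $hd\sigma\rho^2$, which fits in the remainder. By Proposition 3.3, the numbers $Y_\ell=\mathbb E\langle w,X^\ell\rangle^2$ thus satisfy
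$$
Y_{\ell+1}=(1-h\theta)Y_\ell+h\sigma b+h\,O\big(\sigma^2+h^2+h\ell\sigma^k+\delta^4e^{-3gh\ell}\big),\qquad Y_0\le\delta^2.\tag{8}
$$

**Solving the recursion.** Because $2g\le\theta_2\le5g/2$ and $\theta_2\le\theta\le3\lambda_1$, we have, uniformly in $\ell$,
$$
h\sum_{j<\ell}(1-h\theta)^j\le\frac1{2g},\qquad h\sum_{j<\ell}(1-h\theta)^{\ell-1-j}e^{-3ghj}\le Ce^{-\theta_2t},\qquad 0\le e^{-\theta t}-(1-h\theta)^\ell\le Ch.
$$
Iterating (8) therefore gives
$$
Y_\ell=\frac{\sigma b}{\theta}\big(1-e^{-\theta t}\big)+O\big(\sigma^2+h^2+t\sigma^k+\delta^2e^{-\theta_2t}\big).\tag{9}
$$

**Summing the modes.** Complete $w^2,\dots,w^d$ to an orthonormal basis of $H$. For $w^a$ we have $b=n$ and $\theta=\theta_a$. Each remaining basis vector has $\sum_iw_i=0$, so it is an eigenvector with $b=0$. The main terms in (9) thus add up to $q(t)$. The left sides add up to $\sum_i\mathbb E[1-\langle x_i^\ell,u\rangle^2]$, which proves the second assertion of the theorem.

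Finally,
$$
\|x_i-u\|^2-\big(1-\langle x_i,u\rangle^2\big)=\tfrac14\|x_i-u\|^4,
$$
so (5) follows from Proposition 3.3. ∎

### B.2 Proof of Proposition 4.2

When $\delta=0$, all tokens coincide and follow the chain $x\mapsto\mathsf N(x+hVx+Wx)$.

**Part 1.** Apply (5) with $t=1$ and $k=2$. The main term has order $\sigma$, and the error is $O(\sigma^2+L^{-2})=o(\sigma)$.

**Part 2.** For unit $x$, the law of $Wx$ is a mixture of nondegenerate centered Gaussians and does not depend on $x$. Hence $x+hVx+Wx$ has a density bounded below on the unit ball, uniformly in $x$. The transition kernel therefore dominates a fixed positive multiple of the uniform measure on the sphere.

Doeblin's theorem states that a chain with such a uniform minorization has a unique invariant law and converges to it in total variation. The update is odd in $x$, so this law is symmetric under $x\mapsto-x$. Thus $\mathbb E\|x^\ell-u\|^2=2-2\mathbb E\langle x^\ell,u\rangle\to2$.

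**Part 3.** Write $x=u_1\cos\phi+u_2\sin\phi$ and $y=\sin\phi$. Let $x^\perp=\partial_\phi x$ and $v=hVx+Wx$. One layer changes $\phi$ by
$$
\langle x^\perp,v\rangle\big(1-\langle x,v\rangle\big)+O(\|v\|^3).
$$
By (7), this increment has mean $-gh\sin\phi\cos\phi+O(h^{3/2})$ and second moment $h\kappa+O(h^{3/2})$. Its third absolute moment is $O(h^{3/2})$. Expanding $\sin^2\phi$ gives
$$
\mathbb Ey_{\ell+1}^2=(1-h\theta_2)\mathbb Ey_\ell^2+h\kappa+2gh\,\mathbb Ey_\ell^4+O(h^{3/2}).
$$
For large $L$, it follows that
$$
\mathbb Ey_\ell^2=q(h\ell)+2gh\sum_{j<\ell}(1-h\theta_2)^{\ell-1-j}\,\mathbb Ey_j^4+O(h^{1/2}).
$$
The sum is nonnegative. So for $j\ge L$ and $L$ large, $\mathbb Ey_j^4\ge(\mathbb Ey_j^2)^2\ge q(1)^2/4$. When $\ell\ge2L$, the last $L$ terms then contribute at least $c'\kappa^2$, because $2g\le\theta_2\le2g+2$. The final assertion follows from $\|x-u\|^2\ge y^2$. ∎

### B.3 Proof of Theorem 4.5

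**Small depths.** The right side of (6) is smooth in $(t,z,V)$ and grows at most linearly in $z$. Solutions are therefore global, and they depend continuously on $V$, uniformly on $[0,10T_\varepsilon]$. For $\widetilde V$ close to $V$, we get $\|\tilde z_i-z_i\|\le\varepsilon$ on this interval. This proves part 1.

**Large depths.** Let $t_0=\max\{T_\varepsilon,T_{\rm dom}\}$. We may assume that $T^*>t_0$, and we work on $[t_0,T^*)$. Put $i=i_-$, $y_j=\psi(\tilde z_j)$ and $\tau=2\|\psi\|\varepsilon$. By continuity and item 6, the tokens $i_\pm$ remain within $2\varepsilon$ of $c_\pm$. Hence
$$
|y_i-m_*|\le\tau,\qquad y_{i_+}\ge m_*+D_--\tau.
$$
As in KHB, expand the logits of the perturbed system in the eigenbasis of $\widetilde V$. Since $t\ge T_{\rm dom}$,
$$
\big|e^{-2\nu_1t}\omega_{ij}-c_{11}y_iy_j\big|\le C_{\rm sub}e^{-(\nu_1-|\nu_2|)t}\le\frac{a_*}4,\qquad e^{-2\nu_1t}\log n\le\frac{a_*}2.
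$$
A probability vector on $n$ points has entropy at most $\log n$, so
$$
\sum_jP_{ij}\omega_{ij}=\log\sum_je^{\omega_{ij}}+\sum_jP_{ij}\log P_{ij}\ge\omega_{ii_+}-\log n.
$$
The last two displays give $c_{11}y_i\big(y_{i_+}-\sum_jP_{ij}y_j\big)\le a_*$. As $y_i\ge m_*/2>0$, we deduce
$$
\frac{\dot y_i}{\nu_1}=\sum_jP_{ij}y_j-y_i\ge y_{i_+}-y_i-\frac{m_*D_+}{4y_i}.
$$
If $y_i\ge m_*$, the right side is at least $D_--2\tau-D_+/4$. If $y_i<m_*$, it is at least $D_--\tau-D_+/2$. Both bounds are at least $D_-/4$, because $4\tau\le D_+\le D_-$.

Thus $y_i$ increases at speed at least $\nu_1D_-/4$ while staying in an interval of length $2\tau$. Therefore
$$
T^*-t_0\le\frac{8\tau}{\nu_1D_-}=\frac{16\|\psi\|\varepsilon}{\nu_1D_-}.\qquad∎
$$
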